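# A SHARP CEILING ON DIFFERENTIAL DRAG FUEL SAVINGS FOR ALONG-TRACK RECONFIGURATIONS OF SPACECRAFT SWARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential drag is considered most valuable for large along-track reconfigurations over long control windows. This paper proves that $J_2$ places a ceiling on that value, and that the ceiling falls as the window grows. The setting is the linear near-circular model of Hunter and D'Amico, with tangential drag and all six relative orbital elements prescribed. For a purely along-track pseudostate, the largest fraction of delta-v that drag can save is found in closed form, with an error of order $1/N$ for an $N$-orbit window. In the orbit of the SWARM-EX mission, drag of any strength saves at most 18.4% over 100 orbits, 4.2% over 300 orbits, and about 1.5% in the limit. The ceiling also holds for cooperating swarms of any size. Hybrid plans that separate in-plane from out-of-plane burns can cost a third more than the best plan that uses no drag.

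## INTRODUCTION

Small satellites carry little propellant, which makes differential drag an attractive second actuator in low Earth orbit. Hunter and D'Amico developed closed-form planners that combine drag with impulsive thrust [1–3]. Reference [1] extends them to large reconfigurations and windows of 100 orbits or more. It plans drag, out-of-plane burns and in-plane burns in sequence, and reports that drag removes 61% of the in-plane cost in an example from the SWARM-EX mission. It does not determine how much of the total cost drag can remove.

Existing optimality tools leave that question open. The closed-form lower bound of Chernick and D'Amico is the largest of the costs in three coordinate planes [4], and it can vanish on the problems studied here. Reachable set solvers handle the coupled problem numerically, one instance at a time [5, 6]. For transfers without drag, Shen and Casalino estimate the $J_2$-perturbed cost from two combined impulses, ignoring phase [7]. Huang, Luo and Li include phase, and assume two impulses in the first revolution and two in the last [8]. These are estimates and do not bound the optimum from below.

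The physical coupling at issue is known. An altitude difference produces both along-track drift and nodal drift. Falcone, Willis and Manchester exploit this to obtain cross-track separation from drag [9], and Ben-Yaacov and Gurfil find that drag gives only weak cross-track control [10]. Reference [1] subtracts the nodal drift from its out-of-plane target, and describes how $J_2$ shears the out-of-plane reachable set.

This paper shows that the nodal drift governs the value of hybrid control. To move along-track without moving the node, a spacecraft must accompany its altitude offset with an inclination offset. Over a long window at inclination $i$, the second offset costs $7|\cot i|$ times as much as the first, or 5.7 times as much at $51^\circ$. Drag can pay only for the first.

There are three contributions.

1. The minimum delta-v of the coupled propulsive problem is bounded below by a one-variable formula. The bound is tight to relative order $1/N$ when the eccentricity pseudostate is zero.
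2. A closed-form lower bound is proved for hybrid control under any density history. For constant drag authority and pseudostates in $\delta\lambda$ and $\delta i_y$, it is tight up to corrections of order $1/N$.
3. These bounds give the ceiling on savings for along-track reconfigurations. The underlying fuel floor is also extended to a nonlinear mean-element model with orbital decay.

The problem is defined first. The propulsive and drag reachable sets are then analyzed, the ceiling is derived, and the results are evaluated for SWARM-EX.

## PROBLEM DEFINITION

### State Representation

The state consists of the mean relative orbital elements $(\delta a,\delta\lambda,\delta e_x,\delta e_y,\delta i_x,\delta i_y)$. The dynamics are those of [1], which uses the near-circular transition matrix of [11]. The chief has semi-major axis $a$, mean motion $n$, inclination $i\in(0,\pi)$ and $\eta=\sqrt{1-e^2}$. With $\kappa=\tfrac34J_2R_E^2\sqrt\mu\,a^{-7/2}\eta^{-4}$, define

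$$A=\tfrac32n+\tfrac72\kappa(1+\eta)(3\cos^2i-1),\qquad B=\kappa(4+3\eta)\sin2i,$$

$$C=\tfrac72\kappa\sin 2i,\qquad D=2\kappa\sin^2 i .$$

The argument of latitude $u$ advances at the rate $\dot u=\dot M+\dot\omega$, where $\dot M=n+\kappa\eta(3\cos^2i-1)$ and $\dot\omega=\kappa(5\cos^2i-1)$.

The control window $[t_0,t_f]$ has length $T$ and contains $N=nT/2\pi$ orbits. The entries of the transition matrix that move the node are $\Phi_{61}=CT$ and $\Phi_{65}=DT$. Throughout, $N\ge3$ and $0<\kappa\le10^{-3}n$. The second condition holds for every near-circular Earth orbit, and it implies

$$
\begin{gathered}
A\ge1.493n,\quad |B|\le2|C|\le7\kappa,\quad D\le2\kappa,\quad 0\le BC\le AD,\\
\dot M\ge0.999n,\quad \dot u\ge0.998n,\quad|\dot\omega|\le4\kappa .
\end{gathered}\tag{1}
$$

The pseudostate $\Delta\delta\boldsymbol\alpha$ is the desired final state minus the freely propagated initial state. It is written in velocity units as

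$$z=na\,\Delta\delta\boldsymbol\alpha=(z_a,z_\lambda,z_e,z_x,z_y).$$

Here $z_e$ is a complex number representing the eccentricity components, and $(z_x,z_y)$ are the inclination components. A radial-tangential-normal impulse $v=(v_R,v_T,v_N)$, applied with time $\tau=t_f-t$ remaining, contributes

$$
\begin{aligned}
z_a&=2v_T, & z_\lambda&=-2v_R-\tau\,(2Av_T+Bv_N\cos u),\\
z_x&=v_N\cos u, & z_y&=v_N\sin u+\tau\,(2Cv_T+Dv_N\cos u),\\
z_e&=(2v_T-\mathrm jv_R)\,e^{\mathrm j(u+\dot\omega\tau)}.
\end{aligned}\tag{2}
$$

### Differential Drag

Drag is a cost-free tangential acceleration $d(t)$, which acts as a continuum of impulses $(0,d(t)\,dt,0)$. It satisfies $|d(t)|\le\bar d(t)$. The authority $\bar d$ is any nonnegative integrable function, so every density history and attitude restriction is covered by the lower bounds.

### Optimal Hybrid Control Problem

Let $J(z)$ be the infimum of $\sum_k|v_k|$ over plans that reach $z$ with drag and with impulses at arbitrary times. Let $J_0(z)$ be the same quantity without drag. The fraction of fuel saved by drag is

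$$S=1-J/J_0 .$$

The function $J_0$ is the gauge of the convex hull of the effects of unit impulses. This hull is compact, so a convergent series of impulses, or a continuous thrust, can be replaced by finitely many impulses at no greater cost.

A plan is *decoupled* if each impulse is either in-plane ($v_N=0$) or normal ($v_R=v_T=0$). The plans of [1] are decoupled.

## REACHABLE SET ANALYSIS

The analysis pairs $\delta a$ with $\delta i_x$, which are drift rates, and $\delta\lambda$ with $\delta i_y$, which are the angles they drive. Define

$$H=\begin{bmatrix}h_1&h_2\end{bmatrix}=\frac T2\begin{bmatrix}A&B/2\\2C&D\end{bmatrix},\qquad 
x=\begin{bmatrix}z_a/2\\z_x\end{bmatrix},\qquad y=\begin{bmatrix}-z_\lambda/2\\z_y\end{bmatrix}-Hx .$$

Let $\xi=2\tau/T-1$, which runs from $1$ at $t_0$ to $-1$ at $t_f$. To an impulse $v$ associate $w=(f,g)\in\mathbb R^4$, where $f=(v_T,v_N\cos u)$ and $g=(v_R,v_N\sin u)$. Then $|w|=|v|$, and by Eq. (2) the impulse contributes

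$$(x,y)=E_\xi w:=(f,\;g+\xi Hf).\tag{3}$$

### Propulsive Reachable Sets

Relax the problem by allowing one arbitrary $w\in\mathbb R^4$ at each end of the window. The relaxed cost is the norm

$$\Lambda(x,y)=\min\{|w_+|+|w_-|:\ E_1w_++E_{-1}w_-=(x,y)\}.$$

The relative error of this relaxation will be measured by

$$\zeta=1.51/N+2\times10^{-5}.$$

**Theorem 1.** *For every pseudostate,*

$$\Lambda\le J_0\le\frac{\Lambda+|z_e|/2}{1-\zeta},\tag{4}$$

*and*

$$\Lambda^2=|x|^2+\min_{|s|\le1}\,(y-sHx)^{\mathsf T}\big(I+(1-s^2)HH^{\mathsf T}\big)^{-1}(y-sHx).\tag{5}$$

*Proof.* **Formula.** We use a weighting device familiar from optimal experimental design [12]:

$$(|w_+|+|w_-|)^2=\inf_{|s|<1}\left(\frac{2|w_+|^2}{1+s}+\frac{2|w_-|^2}{1-s}\right).$$

For fixed $s$, minimizing over $w_\pm$ is a weighted least-norm problem. Its value is the quadratic form of $(x,y)$ in the inverse of

$$\frac{1+s}2E_1E_1^{\mathsf T}+\frac{1-s}2E_{-1}E_{-1}^{\mathsf T}=\begin{bmatrix}I&sH^{\mathsf T}\\ sH&I+HH^{\mathsf T}\end{bmatrix}.$$

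Taking the Schur complement gives Eq. (5), whose objective is continuous on $[-1,1]$.

**Lower bound.** The map $E_\xi$ is a convex combination of $E_1$ and $E_{-1}$, and $(0,Hf)=\tfrac12(E_1-E_{-1})(f,0)$. Therefore

$$\Lambda(E_\xi w)\le|w|,\qquad \Lambda(0,Hf)\le|f|.\tag{6}$$

Summing the first inequality over the impulses of a plan gives $\Lambda\le J_0$.

**Upper bound when $z_e=0$.** Each relaxed impulse is replaced by two real ones, in the pattern of [8]. Put $t_q=\pi/(2\dot M)$ and $\gamma=\dot\omega t_q$. By Eq. (1),

$$2t_q/T\le0.5006/N,\qquad 2\pi/(\dot uT)\le1.0021/N,\qquad|\gamma|\le0.0063 .$$

Write $w=w_\pm$ as $f=(v_T,v_N\cos\psi)$ and $g=(v_R,v_N\sin\psi)$. Choose a time $t^*$ with $u(t^*)\equiv\psi+\pi/2\pmod\pi$, whose distance from the corresponding end of the window is between $t_q$ and $t_q+\pi/\dot u$. Its coordinate $\xi^*$ satisfies $|\xi^*\mp1|\le1.503/N$. After replacing $(v_N,\psi)$ by $(-v_N,\psi+\pi)$ if necessary, the congruence holds modulo $2\pi$. Apply

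$$\tfrac12(v_R,v_T,v_N)\ \text{ at }t^*-t_q,\qquad \tfrac12(v_R,v_T,-v_N)\ \text{ at }t^*+t_q .$$

The pair costs $|w|$. Its contributions to $z_e$ cancel, because the phase $u+\dot\omega\tau$ advances by exactly $\pi$ between the two impulses. Their arguments of latitude are $\psi-\gamma$ and $\psi+\pi+\gamma$. Their joint effect on $(x,y)$ is therefore

$$E_{\xi^*}w'+\Big(0,\ \frac{2t_q}T\,v_N\sin\psi\sin\gamma\;h_2\Big),$$

where $w'$ is $w$ with $v_N$ multiplied by $\cos\gamma$. By Eq. (6), this effect differs from $E_{\pm1}w$, in the norm $\Lambda$, by at most

$$\Big(1-\cos\gamma+|\xi^*\mp1|+\frac{2t_q}{T}|\sin\gamma|\Big)|w|\le\zeta|w| .$$

Four impulses of total cost $\Lambda$ thus leave a residual with $z_e=0$ and norm at most $\zeta\Lambda$. Repeating the construction on successive residuals reaches the target at cost at most $\Lambda/(1-\zeta)$.

**Upper bound in general.** Apply tangential impulses $|z_e|/4$ and $-|z_e|/4$, separated by $2t_q$ and phased to produce $z_e$. They cost $|z_e|/2$, leave $x$ unchanged, and add $|z_e|(t_q/T)h_1$ to $y$. By Eq. (6), the remaining target has norm at most $\Lambda+|z_e|t_q/T$. Equation (4) follows because $2t_q/T\le\zeta$. ∎

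If phase is omitted, $\Lambda$ is essentially the two-impulse cost in [7], and the sum-of-squares approximation made there corresponds to $s=0$. Theorem 1 turns this type of estimate into a bound over all plans.

### Differential Drag Reachable Sets

Let $G=I+HH^{\mathsf T}$, and give the $y$ plane the inner product $\langle y,y'\rangle=y^{\mathsf T}G^{-1}y'$, with norm $\|\cdot\|$. Equation (5) shows that

$$\Lambda(0,y)=\|y\|.\tag{7}$$

By Eq. (3), drag adds $\big(\int\xi d\,dt\big)h_1$ to $y$. Its reachable set in this plane therefore lies in the segment $[-W,W]\,h_1$, where

$$W=\int_{t_0}^{t_f}|\xi|\,\bar d\,dt .$$

For constant authority, $W=\bar dT/2$.

Put $c=\|h_1\|$. Let $p(y)$ and $q(y)$ be the coordinates of $y$ in an orthonormal basis whose first vector is $h_1/c$. Their magnitudes are

$$P=\frac{|\langle y,h_1\rangle|}{c},\qquad Q=\frac{|\det(y,h_1)|}{c\sqrt{\det G}},\qquad P^2+Q^2=\|y\|^2 .\tag{8}$$

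Thus $P$ is the part of the target that drag can reduce, and $Q$ is the part that it cannot. Direct expansion gives

$$\det G=1+|h_1|^2+|h_2|^2+(\det H)^2,\qquad c^2\det G=|h_1|^2+(\det H)^2 .\tag{9}$$

Let $\mathbf e_1,\mathbf e_2$ be the standard basis. Using $\det G\ge(AT/2)^2$ and Eq. (1),

$$
\begin{aligned}
0<1-c^2&=\frac{1+|h_2|^2}{\det G}\le\frac{0.046}{N^2}+8\times10^{-6},\\
\|\mathbf e_1\|^2&=\frac{G_{22}}{\det G}\le\frac{0.046}{N^2}+2.4\times10^{-5}.
\end{aligned}\tag{10}
$$

In particular, $c$ is very close to one. Write $(\cdot)_+=\max(\cdot,0)$.

**Theorem 2.**

*(a) For every pseudostate and every drag authority,*

$$J\ge\sqrt{(P-cW)_+^2+Q^2}.\tag{11}$$

*(b) Suppose that $\bar d$ is constant and $z_a=z_x=z_e=0$. With $W'=(1-4.1/N^2)W$,*

$$J\le\frac{\sqrt{(P-cW')_+^2+Q^2}}{1-\zeta}.$$

*(c) For every pseudostate and every drag authority, each decoupled plan costs at least*

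$$\frac{(P-cW)_++Q}{1.003+0.22/N}.$$

*Proof.* (a) The matrix $K=[\,\xi H\ \ I\,]$ satisfies $KK^{\mathsf T}\preceq G$. Hence $\|g+\xi Hf\|\le|w|$, and an impulse changes $y$ by no more than its cost. The impulses must supply $y-mh_1$ for some $|m|\le W$. The least norm of such a vector is the right side of Eq. (11).

(b) Take the largest $k$ with $8kt_q\le T$. Apply a constant drag $d$ for a time $4kt_q$ at the start of the window, and $-d$ for the same time at the end. The net change in $x$ is zero. The change in $z_e$ is also zero, since each arc covers $k$ full turns of the phase $u+\dot\omega\tau$. The change in $y$ is

$$\frac{dT}2\Big[1-\Big(1-\frac{8kt_q}T\Big)^2\Big]h_1,\qquad 0\le1-\frac{8kt_q}{T}<\frac{2.003}N .$$

As $d$ ranges over $[-\bar d,\bar d]$, every $mh_1$ with $|m|\le W'$ is obtained. Choose the best $m$, and apply Eqs. (4) and (7) to the remainder.

(c) Since $G=I+HH^{\mathsf T}$, the coordinate $p$ satisfies

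$$p(h_1)^2+p(h_2)^2+p(\mathbf e_1)^2+p(\mathbf e_2)^2=1,\qquad p(h_1)=c .$$

A normal impulse contributes $v_N(\xi\cos u\,h_2+\sin u\,\mathbf e_2)$ to $y$. This contribution has $|p|\le\sqrt{1-c^2}\,|v|$ and $|q|\le|v|$. An in-plane impulse contributes $\xi v_Th_1+v_R\mathbf e_1$, which has

$$|p|+|q|\le|v_T|+\sqrt2\,\|\mathbf e_1\|\,|v_R|\le(1+\|\mathbf e_1\|^2)|v| .$$

By Eq. (10), $|p|+|q|\le(1.003+0.22/N)|v|$ in both cases. Together, the impulses must supply $|p|\ge(P-cW)_+$ and $|q|=Q$. ∎

When $x=0$, the floor $Q$ has the explicit form

$$Q=\frac{|z_y+\varepsilon z_\lambda|}{\sqrt{1+4\varepsilon^2+(D-\varepsilon B)^2T^2/4}},\qquad\varepsilon=\frac CA .\tag{12}$$

The numerator is the corrected out-of-plane target of [1]. Parts (a) and (b) show that the optimal plan adds this cost to the in-plane cost in quadrature. Removing the smaller of the two costs is therefore worth very little.

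## LIMITS OF HYBRID CONTROL

### Ceiling on Along-Track Savings

An *along-track reconfiguration* of length $L\ne0$ has the pseudostate $a\Delta\delta\boldsymbol\alpha=(0,L,0,0,0,0)$. It describes, for example, a drift-free formation that changes its separation and leaves every other element to evolve naturally. Define

$$r=\frac{2|\Phi_{61}|}{\sqrt{4+\Phi_{65}^2+4\Phi_{61}^2}} .\tag{13}$$

Unless the orbit is polar, where $r=0$, this quantity increases strictly with $T$. Since $2C/D=7\cot i$, its limit is

$$r_\infty=\frac{7|\cot i|}{\sqrt{1+49\cot^2i}} .$$

**Theorem 3.** *The following hold for every along-track reconfiguration.*

*(a) For every drag authority, however large,*

$$S\le1-(1-\zeta)\,r .$$

*(b) If $\bar d$ is constant and $cW'\ge P$, then*

$$S\ge1-\frac{r}{c(1-\zeta)} .$$

*(c) If $\bar d$ is constant and $L_*=\bar d\sqrt{A^2+4C^2}/(nD^2)$, then for every window*

$$(1-S)^2\ge(1-\zeta)^2\left[1-\frac{(1+L_*/|L|)^2}{1+49\cot^2i}\right]\qquad\text{and}\qquad S\le\frac{L_*\Phi_{65}^2}{c\,|L|}.$$

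Parts (a) and (b) identify $1-r$ as the largest possible saving, up to an error of about $\zeta$. In part (c), the bracket does not depend on the window.

*Proof.* Here $x=0$ and $y=-\tfrac12nL\,\mathbf e_1$, while $G_{22}=1+\Phi_{61}^2+\Phi_{65}^2/4$. Equations (7) and (8) give

$$\Lambda=\frac{n|L|}2\sqrt{\frac{G_{22}}{\det G}},\qquad Q=\frac{n|L|}{2}\,\frac{|\Phi_{61}|}{c\sqrt{\det G}}=\frac rc\,\Lambda .\tag{14}$$

(a) Theorems 1 and 2 give

$$J\ge Q\ge r\Lambda\ge(1-\zeta)\,rJ_0 .\tag{15}$$

(b) The same theorems give $J\le Q/(1-\zeta)$ and $J_0\ge\Lambda$. Now use Eq. (14).

(c) Put $\sigma^2=1-r^2=(1+\Phi_{65}^2/4)/G_{22}$. Equations (8) and (14) give $P\le\sigma\Lambda$. By Eq. (1), $0\le\det H\le ADT^2/4$, so Eq. (9) gives

$$c^2\det G\le|h_1|^2\,(1+\Phi_{65}^2/4).$$

Substituting $W=\bar dT/2$ and $|h_1|=\tfrac T2\sqrt{A^2+4C^2}$ yields

$$\frac{cW}\Lambda\le\sigma\,\frac{L_*\Phi_{65}^2}{2|L|}.\tag{16}$$

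Write $\min(cW,P)=\beta\sigma\Lambda$. Then $0\le\beta\le1$ and $\beta\le L_*\Phi_{65}^2/(2|L|)$. Also,

$$\sigma^2=\frac{4+\Phi_{65}^2}{4+(1+49\cot^2i)\,\Phi_{65}^2}\le\frac{1+4/\Phi_{65}^2}{1+49\cot^2i}.$$

Equation (11) and the arithmetic-geometric mean inequality now give

$$1-\frac{J^2}{\Lambda^2}\le\sigma^2\beta(2-\beta)\le\frac{(\beta+2L_*/|L|)(2-\beta)}{1+49\cot^2i}\le\frac{(1+L_*/|L|)^2}{1+49\cot^2i}.$$

The first claim follows from $\Lambda\ge(1-\zeta)J_0$. For the second, replace drag by thrust to obtain $J_0\le J+\bar dT=J+2W$. Then $S\le2W/\Lambda$, and Eq. (16) applies. ∎

### Large Reconfigurations and Swarms

The ceiling is stable when other elements also change. Let $z^L$ denote the along-track pseudostate of length $L$.

**Corollary 1.** *If $z=z^L+z'$ and $J_0(z')\le\nu J_0(z^L)$ with $0\le\nu<1$, then $S\le1-(1-\zeta)r+2\nu$.*

*Proof.* By Eq. (15),

$$J(z)\ge J(z^L)-J_0(z')\ge\big((1-\zeta)r-\nu\big)J_0(z^L).$$

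Also $J_0(z)\le(1+\nu)J_0(z^L)$. The claim follows from $(\rho-\nu)/(1+\nu)\ge\rho-2\nu$, which holds for $\rho\le1$. ∎

For a fixed window and fixed $z'$, the parameter $\nu$ is proportional to $1/|L|$. The ceiling therefore governs every sufficiently large change of separation.

Cooperation does not avoid it. Consider a swarm in which every member can use both thrust and drag, and member $k$ is to move along-track by $L_k$. Only relative states are prescribed, so the members may realize $z^{L_k}+z^0$ with any common pseudostate $z^0$.

**Corollary 2.** *Suppose $r>0$. For every hybrid swarm plan, there is a drag-free plan for the same relative reconfiguration in which each member spends at most $1/((1-\zeta)r)$ times its fuel in the hybrid plan.*

*Proof.* Regard $q$ as a linear function of the pseudostate. Since $r>0$, there is an $L_0$ with $q(z^{L_0})=q(z^0)$. By Theorem 2(a) and Eq. (15), member $k$ spends at least

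$$|q(z^{L_k}+z^0)|=|q(z^{L_k+L_0})|\ge(1-\zeta)\,r\,J_0(z^{L_k+L_0}).$$

The drag-free plan uses the common offset $z^{L_0}$. ∎

### Nonlinear Drift and Orbital Decay

Large separations and strong drag both strain a linear model. The floor in Eq. (12) persists in the following circular mean-element model, which is not linearized.

Each spacecraft coasts according to

$$\dot\Omega=-2\kappa(a)\cos i,\qquad \dot u=n(a)+\kappa(a)(8\cos^2i-2),$$

with $\eta=1$ and $\kappa\le10^{-3}n$. The two semi-major axes are arbitrary measurable functions of time with values in $[a_1,a_2]$. This allows any drag, decay or tangential thrust within that band.

The chief has constant inclination $i_c$. The deputy's inclination stays in a compact interval $\mathcal I\subset(0,\pi)$ containing $i_c$. Its thrust acceleration $F$ adds

$$\frac{F_N\cos u}{na},\qquad\frac{F_N\sin u}{na\sin i},\qquad-\frac{2F_R+F_N\sin u\cot i}{na}$$

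to the rates of $i$, $\Omega$ and $u$, respectively. The relative elements are

$$\delta i_x=\Delta i,\qquad\delta i_y=\Delta\Omega\sin i_c,\qquad\delta\lambda=\Delta u+\Delta\Omega\cos i_c,$$

with angles followed continuously in time.

Let $\varepsilon(a)=C/A$ at inclination $i_c$, and let its range on $[a_1,a_2]$ be $[\bar\varepsilon-\hat\varepsilon,\bar\varepsilon+\hat\varepsilon]$. Let $V$ be the time integral of the absolute coasting rate of $\delta\lambda$, that is, the total angle drifted. With maxima over $i\in\mathcal I$ and $a,a'\in[a_1,a_2]$, set

$$k_1=\max\frac{|\sin i_c+\bar\varepsilon(\cos i_c-\cos i)|}{\sin i},$$

$$k_2=\max\ \kappa(a)\sin i\,\big|2\sin i_c-\varepsilon(a')(16\cos i-2\cos i_c)\big| .$$

**Proposition 1.** *In this model, suppose that $\delta i_x=0$ at both ends of the window. Let $Y$ be the net change in $\delta i_y+\bar\varepsilon\,\delta\lambda$. Then*

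$$\int_{t_0}^{t_f}|F|\,dt\ \ge\ \sqrt{\frac\mu{a_2}}\ \frac{|Y|-\hat\varepsilon V}{\sqrt{k_1^2+4\bar\varepsilon^2+k_2^2T^2/4}} .\tag{17}$$

*Proof.* The coasting rates of $\delta\lambda$ and $\delta i_y$ are the deputy-minus-chief differences of

$$\rho_\lambda(a,i)=n+\kappa\,(8\cos^2i-2-2\cos i_c\cos i),\qquad\rho_y(a,i)=-2\kappa\sin i_c\cos i .$$

At $i=i_c$, their derivatives in $a$ are $-A/a$ and $C/a$. By Cauchy's mean value theorem, at each instant there is an $a'\in[a_1,a_2]$ such that $\rho_y+\varepsilon(a')\rho_\lambda$ takes the same value at $(a_d,i_c)$ and $(a_c,i_c)$. The derivative of this combination in $i$ is at most $k_2$ in magnitude, and $|\varepsilon(a')-\bar\varepsilon|\le\hat\varepsilon$. Coasting therefore contributes at most $k_2\int|\delta i_x|\,dt+\hat\varepsilon V$ to $|Y|$.

Since $\delta i_x$ vanishes at both ends, $|\delta i_x|\le\frac12\int|F_N\cos u|/(na)\,dt$ at all times. Adding the direct effect of thrust gives

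$$|Y|-\hat\varepsilon V\le\int\frac{k_1|F_N\sin u|+2|\bar\varepsilon F_R|+\frac12k_2T|F_N\cos u|}{na}\,dt .$$

The Cauchy–Schwarz inequality and $na\ge\sqrt{\mu/a_2}$ complete the proof. ∎

As the altitude band and inclination interval shrink to points, the right side of Eq. (17) becomes Eq. (12). The proposition extends the fuel floor. The ratio in Theorem 3 is proved only for the linear model.

## VALIDATION

All values below are evaluations of the preceding formulas, and no simulation is involved. The reference orbit is the SWARM-EX orbit of [1], with $a=6798$ km and $i=51^\circ$. Over 100 orbits, $AT=943.07$, $\Phi_{61}=1.5375$ and $\Phi_{65}=0.5425$.

### Unlimited Drag

Table 1 gives the leading term of the ceiling. The full bound of Theorem 3(a) at $51^\circ$ is 18.4% for 100 orbits and 4.2% for 300 orbits. The restriction is severe at low and middle inclinations, and it weakens toward polar orbits.

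**Table 1. Largest along-track saving $1-r$ at $a=6798$ km.**

| Inclination | $N=100$ | $N=300$ | $N=1000$ | $N\to\infty$ |
|---|---|---|---|---|
| $28.5^\circ$ | 20.5% | 3.3% | 0.6% | 0.3% |
| $51^\circ$ | 17.1% | 3.7% | 1.7% | 1.5% |
| $70^\circ$ | 31.5% | 11.0% | 7.3% | 6.9% |
| $97^\circ$ | 67.2% | 43.4% | 35.8% | 34.8% |
| Error parameter $\zeta$ | 1.5% | 0.5% | 0.15% | 0.002% |

### SWARM-EX Drag Authority

Reference [1] reports an in-plane saving of 0.0726 m/s over 100 orbits, which corresponds to a constant authority $\bar d=2.6\times10^{-7}\ \mathrm{m/s^2}$. The mission alternates between separations of about 10 km and 1300 km. Table 2 evaluates an along-track reconfiguration with $L=1290$ km.

**Table 2. Delta-v in m/s for $L=1290$ km, before the error factors of Theorems 1 and 2.**

| $N$ | No drag, $\Lambda$ | Hybrid, Eq. (11) | Decoupled hybrid, $(P-cW)_++Q$ |
|---|---|---|---|
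| 100 | 2.759 | 2.719 | 3.757 |
| 300 | 1.915 | 1.868 | 2.142 |
| 500 | 1.448 | 1.414 | 1.414 |
| 1000 | 0.841 | 0.826 | 0.826 |

**No window makes drag save 5%.** Here $L_*=413$ km. The first bound of Theorem 3(c) gives $S\le2.7\%+\zeta$, which is below 4.9% for $N\ge70$. The second gives $S<4.7\%$ for $3\le N\le70$.

**Combining burns can matter more than using drag.** At 100 orbits, every decoupled plan with this drag authority costs at least 3.73 m/s. A plan without drag costs at most 2.802 m/s. The decoupled hybrid plan is therefore at least 33% more expensive.

**The planar bound misses the floor.** At 500 orbits, drag alone can meet the target in the $(\delta a,\delta\lambda)$ plane, and the targets in the other two planes are zero. The largest planar cost is thus zero, although every plan needs at least 1.41 m/s.

**Decay changes the floor little.** Allow both spacecraft to use the band 6748–6798 km, with inclinations within $0.05^\circ$ of each other. Then $\hat\varepsilon/\bar\varepsilon=0.0074$. If $V$ equals the net change in $\delta\lambda$, the bound (17) is within 3% of Eq. (12). A fuel-free transfer would have to drift through at least 135 times the net change in separation.

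The validation pseudostate of [1] is $(20,-109015,-69,-27,50,109)$ m. Its other components are too costly for the along-track ceiling to apply directly, but Theorem 2(a) applies with $P=0.119$ m/s and $Q=0.089$ m/s. No plan costs less than 0.100 m/s with the reported drag effect, or less than 0.089 m/s with unlimited drag. The 61% in [1] is a saving in the in-plane cost alone.

## CONCLUSIONS

In the linear near-circular $J_2$ model with tangential drag, the largest saving on an along-track reconfiguration is $1-r$, up to an error of order $1/N$. This ceiling decreases with window length toward

$$1-\frac{7|\cot i|}{\sqrt{1+49\cot^2i}} .$$

No improvement in drag authority, planning or swarm cooperation can exceed it. For a 1290 km reconfiguration in the SWARM-EX orbit over 100 or 300 orbits, combining in-plane and normal burns saves more than drag does.

The result depends on two assumptions that a mission can change. The first is that the relative node is prescribed. Accepting a change $a\Delta\delta i_y=-\varepsilon L$, which is 1.63 m per kilometer of separation in the SWARM-EX orbit, makes $Q$ vanish and restores the full benefit of drag. The second is that the aerodynamic force is tangential. Lift and atmospheric rotation add other components, and treating these as thrust lowers the bound (11) by at most their integrated magnitude. Large along-track savings at these inclinations therefore require either a tolerance on the node or a cross-track actuator that uses no propellant.

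## REFERENCES

[1] M. Hunter and S. D'Amico, "Closed-Form Optimal Propulsive-Differential Drag Control for Large Reconfigurations of Spacecraft Swarms," AAS 23-181, arXiv:2610.31973.

[2] M. Hunter and S. D'Amico, "Closed-Form Optimal Solutions for Propulsive-Differential Drag Control of Spacecraft Swarms," AAS 22-581, arXiv:2610.31970.

[3] M. Hunter and S. D'Amico, "Robust Closed-Form Framework for Drag-Propulsive Control of Formation Flight," IEEE Aerospace Conference, 2024, arXiv:2611.02321.

[4] M. Chernick and S. D'Amico, "Closed-Form Optimal Impulsive Control of Spacecraft Relative Motion Using Reachable Set Theory," arXiv:2002.07832.

[5] A. W. Koenig and S. D'Amico, "Fast Algorithm for Fuel-Optimal Impulsive Control of Linear Systems with Time-Varying Cost," *IEEE Transactions on Automatic Control*, Vol. 66, 2021.

[6] M. Hunter and S. D'Amico, "Fast Fuel-Optimal Control of Linear Systems with Multiple Impulsive and Low-Thrust Actuators," arXiv:2612.06737.

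[7] H.-X. Shen and L. Casalino, "Simple ΔV Approximation for Optimization of Debris-to-Debris Transfers," arXiv:2004.02225.

[8] A.-Y. Huang, Y.-Z. Luo and H.-N. Li, "Fast Estimation of Perturbed Impulsive Rendezvous via Semi-Analytical Equality-Constrained Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 43, 2020. See also "Fast Optimization of Impulsive Perturbed Orbit Rendezvous with Finite Iterations," arXiv:2108.04759.

[9] G. Falcone, J. B. Willis and Z. Manchester, "Propulsion-Free Cross-Track Control of a LEO Small-Satellite Constellation with Differential Drag," 2023.

[10] O. Ben-Yaacov and P. Gurfil, "Stability and Performance of Orbital Elements Feedback for Cluster Keeping Using Differential Drag," *Journal of the Astronautical Sciences*, Vol. 61, 2014.

[11] A. W. Koenig, T. Guffanti and S. D'Amico, "New State Transition Matrices for Spacecraft Relative Motion in Perturbed Orbits," *Journal of Guidance, Control, and Dynamics*, Vol. 40, 2017.

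[12] G. Elfving, "Optimum Allocation in Linear Regression Theory," *Annals of Mathematical Statistics*, Vol. 23, 1952.
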